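# A pseudo-polynomial deterministic approximation of the vehicle routing problem with stochastic demands

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the vehicle routing problem with stochastic demands for metric travel costs and arbitrary independent demands with finite integer support, without relaxing the vehicle capacity. Our main result is that, for every fixed $\varepsilon>0$, the expected costs of all routes under optimal preventive recourse are given, up to a relative error $\varepsilon$, by shortest paths in one deterministic graph of pseudo-polynomial size. This gives three results. First, non-elementary routes can be priced approximately in pseudo-polynomial time. Secondly, cuts that are separable in pseudo-polynomial time bring the integer L-shaped method within a factor $1-\varepsilon$ of the corresponding set-partitioning bound. Thirdly, a $(1+\varepsilon)$-optimal solution for $n$ customers can be found in $2^n$ times pseudo-polynomial time.

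The error is unavoidable unless P = NP. We prove that exact pricing with arc prices is strongly NP-hard, and without expected capacity constraints this holds even for identically distributed Poisson demands.

Finally, we consider the Euclidean plane. With a constant number of routes and expected capacity constraints, we give a pseudo-polynomial time approximation scheme for both classical and preventive recourse. Under preventive recourse, dropping either constraint makes the problem APX-hard, even for polynomially bounded data.

## 1 Introduction

In the vehicle routing problem with stochastic demands (VRPSD), routes are planned before the demands of the customers are known. A vehicle that runs out of goods makes a corrective return trip to the depot. Under classical recourse this is the only action available. Under preventive recourse the vehicle may also restock between two customers, and does so optimally. The aim is to minimize the expected travel costs. In this paper, we ask how much harder this problem is than deterministic routing.

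Hoogendoorn and Spliet (2022) compare the two families of exact algorithms. Integer L-shaped methods, such as theirs and those of Laporte et al. (2002) and Legault et al. (2025), bound the recourse costs by cuts on edge variables. Branch-price-and-cut algorithms have the benefit of the set-partitioning bound, but must handle recourse when pricing routes. For classical recourse and Poisson demands, a label only needs to store the expected load (Christiansen and Lysgaard, 2007). For preventive recourse, a label stores an entire cost-to-go function, and Florio et al. (2020) explicitly refrain from modeling the pricing problem as a resource-constrained shortest path problem.

Our main result is that, up to an arbitrarily small relative error, it is such a problem. Suppose that travel costs are metric and that demands are independent with finite integer support. Then the whole effect of uncertainty and optimal restocking is captured by a resource with pseudo-polynomially many values (Theorem 1). Dynamic programs for deterministic routing therefore carry over to preventive recourse. We apply this to pricing, to cuts for the integer L-shaped method, and to the VRPSD itself (Corollary 1).

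We also show that the error cannot be removed unless P = NP (Theorem 2). Fukasawa and Gunter (2023) and Ota and Fukasawa (2025) prove that pricing is strongly NP-hard when demands are given by scenarios, and the former also give a hardness result for a version with independent normal demands. Our result holds for independent demands on an acyclic graph, where repeated visits play no role. If the load of a route is unrestricted, it holds for identically distributed Poisson demands, a case in which pricing under classical recourse is easy.

Hoogendoorn and Spliet (2022) further examine two common modeling choices: fixing the number of routes (FRC), and limiting the expected demand of a route to the vehicle capacity (ECC). In their experiments, removing these constraints turns some instances that take seconds into instances that remain unsolved after an hour. We prove a counterpart of this observation for the Euclidean plane. With ECC and a constant number of routes there is a pseudo-polynomial time approximation scheme (Theorem 3). Under preventive recourse, neither constraint suffices alone (Theorem 4). What matters is that together they bound the total expected demand.

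To our knowledge, earlier approximation guarantees for the VRPSD are constant factors. Gupta et al. (2012) obtain the factor $2.5$, which Zhao and Xiao (2026) improve to $2$. These factors are relative to full reoptimization, against which fixed routes cannot do better than $2$ (Zhao and Xiao, 2026). We compare with the best planned routes, which is what exact algorithms compute. For deterministic unit demands in the plane, there is an approximation scheme when a constant number of routes suffices (Asano et al., 1997), and a quasi-polynomial scheme in general (Das and Mathieu, 2015). Theorem 4 is in contrast with the latter.

Our proofs use several existing ideas. Treating a group of customers as one large customer is the basis of the partial route bounds of Laporte et al. (2002) and Hoogendoorn and Spliet (2022). We show that it is nearly exact for suitable groups. Rounding value functions to step functions is standard (Halman et al., 2014). Our description of the demand of a group combines the compound Poisson signatures of Li and Yuan (2013), who relax the capacity, with normal approximation and anti-concentration as used by De (2018), who restricts the distributions.

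Table 1 gives an overview. The exponents in our running times grow polynomially in $1/\varepsilon$ and are large, so we do not propose these algorithms for practical use.

*Table 1: Overview of the results. Here, poly means pseudo-polynomial for fixed $\varepsilon$.*

| Task | Travel costs | Recourse | ECC | FRC | Result |
|---|---|---|---|---|---|
| Non-elementary pricing | Metric | Preventive | Yes or no | – | Error $\varepsilon$ in poly time |
| Pricing on an acyclic graph | One location | Both | Yes | – | Strongly NP-hard |
| Same, i.i.d. Poisson demands | Two locations | Preventive | No | – | Strongly NP-hard |
| Routing | Metric | Preventive | Yes or no | Yes or no | $1+\varepsilon$ in $2^n\cdot$ poly time |
| Routing | Euclidean | Both | Yes | Constant | $1+\varepsilon$ in poly time |
| Routing | Euclidean | Both | Yes or no | No | APX-hard |
| Routing | Euclidean | Preventive | No | One route | APX-hard |

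Section 2 defines the problem. Section 3 explains how customers are aggregated, and Section 4 contains the main theorem and its consequences. Section 5 treats exact pricing, Section 6 treats the two modeling choices, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Problem description

We define the versions of the problem in Section 2.1 and collect properties of the recourse costs in Section 2.2.

### 2.1 Routes and solutions

Let $V=\{0\}\cup V'$, where $0$ is the depot and $V'$ is a set of $n$ customers. The travel costs $c_{uv}\ge0$ are symmetric and satisfy the triangle inequality. Customers may share a location. We write $d_v=c_{0v}$.

The capacity $C$ is a positive integer. The demands $D_v$ are independent, take values in $\{0,\dots,R\}$ with given rational probabilities, and have means $\mu_v$. For a multiset $S$ of customers, $D(S)$ is the total demand, with an independent copy for each occurrence, and $\mu(S)$ is its mean. Let $N$ be the encoding length of the instance plus $C+R$. Pseudo-polynomial means polynomial in $N$.

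A *route* is a sequence $r=(v_1,\dots,v_p)$ of $1\le p\le n$ customers in which consecutive customers differ. We set $v_0=v_{p+1}=0$. Routes are oriented, so optimizing over routes includes choosing an orientation. A route is *elementary* if its customers are distinct. As is usual in pricing, each visit of a non-elementary route has its own independent demand.

A solution is a collection of elementary routes that visits every customer once. We use the names of Hoogendoorn and Spliet (2022). The Basic-VRPSD has no further constraints. The FR-VRPSD requires exactly $m$ routes. The VRPSD additionally imposes ECC, that is, $\mu(r)\le C$ for every route. Whenever ECC is imposed, we assume that the means are integer.

### 2.2 Recourse models

A corrective trip at $v$ costs $s_v=2d_v$. A preventive trip between $u$ and $v$ costs $s_{uv}=d_u+d_v-c_{uv}$, and $0\le s_{uv}\le\min\{s_u,s_v\}$. Let $\Gamma(x)=\max\{\lceil x/C\rceil,0\}$. For a nonnegative integer random variable $X$ and a function $f$ on $\{0,\dots,C\}$, define

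$$
I(X,s)f(q)=\mathbb E\big[s\Gamma(X-q)+f(q-X+C\Gamma(X-q))\big],\qquad M(t)f(q)=\min\{f(q),\,t+f(C)\}.
$$

The vehicle starts with a full load. The optimal expected costs of preventive recourse are (Yang et al., 2000)

$$
Q(r)=\big(I(D_{v_1},s_{v_1})M(s_{v_1v_2})\cdots I(D_{v_p},s_{v_p})M(s_{v_p0})\,0\big)(C). \tag{1}
$$

Classical recourse is obtained by omitting the operators $M$. Recourse is preventive unless stated otherwise. The total expected costs are $T(r)=c(r)+Q(r)$, where $c(r)$ is the length of $r$. We use four standard facts.

- **(F1)** For a fixed policy, the expected recourse costs are linear in the costs of the individual return trips, with nonnegative coefficients. So $Q(r)$ is monotone, positively homogeneous and concave in these costs, viewed as free parameters.
- **(F2)** A full load is delivered before each corrective trip. Hence every policy makes at most $\mu(r)/C$ corrective trips in expectation.
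- **(F3)** We have $T(r)\ge\sum_j s_{v_j}\mu_{v_j}/C$. Indeed, between two depot visits the vehicle delivers at most $C$ units, and travels at least $s_v$ if it delivers to $v$ (Haimovich and Rinnooy Kan, 1985).
- **(F4)** Two routes can be concatenated at no extra cost by always restocking at the junction. So under preventive recourse the Basic-VRPSD has an optimal solution with one route (Yang et al., 2000).

Both operators are monotone and commute with adding constants, so they do not increase distances in the maximum norm $\|\cdot\|$. Let $\mathcal F(s)$ be the set of nonincreasing functions $f$ with $f(0)-f(C)\le s$. We compare demands by

$$
\operatorname{dist}(X,Y)=\max_{q\in\{0,\dots,C\}}\big|\mathbb E\Gamma(X-q)-\mathbb E\Gamma(Y-q)\big|.
$$

Part (i) of the next lemma restates Lemmas 1 and 2 of Hoogendoorn and Spliet (2022).

**Lemma 1.** *Let $f\in\mathcal F(s)$.*

*(i) $I(X,s)f\in\mathcal F(s)$, and $I(X,s)I(Y,s)f=I(X+Y,s)f$ for independent $X$ and $Y$.*

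*(ii) $\|I(X,s)f-I(Y,s)f\|\le s\cdot\operatorname{dist}(X,Y)$.*

*Proof.* Extend $f$ to the negative integers by $f(y)=s+f(y+C)$. The extension is nonincreasing, because $f(-1)=s+f(C-1)\ge f(0)$. It satisfies $f(y-C)-f(y)\le s$ for $y\le C$, with equality for $y<C$. Since $I(X,s)f(q)=\mathbb Ef(q-X)$, this function lies in $\mathcal F(s)$. The identity in (i) holds because serving $X$ and then $Y$ takes the same number of corrective trips, and leaves the same load, as serving $X+Y$.

For (ii), fix $q$ and let $w_x=f(q-x-1)-f(q-x)\ge0$ for $x\ge 0$. The properties of the extension give $w_{x+C}=w_x$ for $x\ge1$, $w_C\ge w_0$, and $w_1+\dots+w_C=s$. Comparing increments shows that

$$
f(q-x)=f(q)+\sum_{t=0}^{C-1}w_t\Gamma(x-t)+(w_C-w_0)\Gamma(x-C).
$$

The coefficients are nonnegative and sum to $s$. Taking expectations proves (ii). □

## 3 Aggregation of customers

In Section 3.1, we cut a route into blocks within which the order of the customers hardly affects the recourse costs. In Section 3.2, we describe the demand of a block by a constant number of additive integer quantities.

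### 3.1 Blocks

A *blocking* of $r$ is a partition into consecutive blocks $B_1,\dots,B_b$. The first customer of a block is its *anchor*. Suppose block $k$ is assigned a cost $\sigma_k\ge0$. Let $t_k=\min\{\sigma_k,s_{vw}\}$, where $(v,w)$ is the edge on which $r$ leaves the block, and define

$$
\hat Q=\big(I(D(B_1),\sigma_1)M(t_1)\cdots I(D(B_b),\sigma_b)M(t_b)\,0\big)(C). \tag{2}
$$

Consider the modified costs in which every return trip inside block $k$ costs $\sigma_k$, and a preventive trip on its leaving edge costs $t_k$. The operator $M(t_k)$ maps nonincreasing functions into $\mathcal F(\sigma_k)$, and $M(\sigma_k)$ is the identity on $\mathcal F(\sigma_k)$. By Lemma 1(i), $\hat Q$ equals the optimal recourse costs of $r$ under the modified costs. It is attained by a policy without preventive trips inside blocks.

Fix $0<\rho\le1/4$. A block with anchor $u$ is *narrow* if $c_{uv}\le\rho d_u$ for all its customers $v$. A narrow block is assigned the cost $\sigma=s_u$.

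**Lemma 2.** *(i) If all blocks are narrow, then $(1-2\rho)\hat Q\le Q(r)\le(1+\rho)\hat Q$.*

*(ii) Every route has a blocking into narrow blocks, each consisting of one visit or having mean demand at most $C$, such that $\sum_k\sigma_k\le4T(r)/\rho$.*

*Proof.* For $v$ and $w$ in a narrow block, the triangle inequality places $s_v$ and $s_{vw}$ between $(1-2\rho)\sigma$ and $(1+\rho)\sigma$. The true cost on the leaving edge is at most $(1+\rho)\sigma$, so it lies between $t$ and $(1+\rho)t$. Now (i) follows from (F1).

For (ii), extend each block as long as it stays narrow and its mean stays at most $C$. A block $B$ with anchor $u$ ends for one of two reasons.

First, the next vertex may be the depot, or lie further than $\rho d_u$ from $u$. Then the part of $r$ from $u$ to that vertex has length at least $\rho\sigma/2$. These blocks contribute at most $2c(r)/\rho$ to the sum.

Otherwise, the next customer $v$ is within $\rho d_u$ of $u$, and $\mu(B)+\mu_v>C$. Then

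$$
\sigma\le\frac{1}{(1-\rho)C}\Big(s_v\mu_v+\sum_{w\in B}s_w\mu_w\Big).
$$

Each visit occurs in at most two such sums. By (F3), these blocks contribute at most $2T(r)/(1-\rho)\le2T(r)/\rho$. □

### 3.2 Profiles

A *profile* is a triple $(A,a,z)$ with $A\subseteq V'$, $a:A\to\mathbb Z_{\ge0}^k$ and $z\in\mathbb Z_{\ge0}^k$. A multiset $S$ of at most $n$ customers *matches* it if all its customers lie in $A$ and $\sum_{v\in S}a(v)=z$.

**Lemma 3.** *Let $0<\delta<1$ and $\lambda\ge1$. In time $N^{\operatorname{poly}(\lambda/\delta)}$ one can compute a list of profiles, with $\operatorname{poly}(\lambda/\delta)$ coordinates and entries at most $\operatorname{poly}(N\lambda/\delta)$, such that:*

*(i) every multiset $S$ of at most $n$ customers with $|S|=1$ or $\mu(S)\le\lambda C$ matches a listed profile;*

*(ii) if $S$ and $S'$ match the same listed profile, then $\operatorname{dist}(D(S),D(S'))\le\delta$.*

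The proof is in Appendix A. Rounding the demands does not achieve this, since one extra unit of demand can change a failure probability from zero to one. Instead, we work at the scale at which $D(S)$ itself fluctuates.

For every listed profile $P$, we find a matching multiset by dynamic programming over the partial sums and the number of customers. We denote its total demand by $X_P$. Profiles without a matching multiset are discarded.

## 4 State graph

We prove the main theorem in Section 4.1 and apply it in Section 4.2.

### 4.1 Construction

A *state graph* is an acyclic directed graph with nonnegative arc lengths, a source and a sink, in which every other node is labeled with a customer. A source-sink path *represents* the sequence of its labels.

**Theorem 1.** *Consider an instance as in Section 2 with preventive recourse, and let $0<\varepsilon<1$. In time $N^{\operatorname{poly}(1/\varepsilon)}$ one can construct a state graph such that:*

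*(i) every source-sink path represents a route $r$ and has length at least $(1-\varepsilon)T(r)$;*

*(ii) every route $r$ is represented by a path of length at most $T(r)$.*

The theorem places no bound on the expected demand of a route.

*Proof.* Let $\rho=1/\lceil21/\varepsilon\rceil$ and $\delta=\rho^2$, and apply Lemma 3 with $\lambda=1$. Let $\mathcal G_u$ be the set of functions $g\in\mathcal F(s_u)$ with $g(C)=0$ whose values are multiples of $\delta s_u$. Such a function is determined by the positions of its steps, so $|\mathcal G_u|\le(C+1)^{1/\delta}$.

A node is a tuple $(j,v,u,P,y,g)$ with label $v$. Here $j\le n$ is the position on the route and $u$ is the anchor of the current block. Further, $P=(A,a,z)$ is a listed profile with $v\in A$, the integer vector $0\le y\le z$ is a partial sum, and $g\in\mathcal G_u$. The function $g$ is a guess of the shape of the cost-to-go function at the start of the block, and is verified when the block ends. The arcs are as follows, where always $w\ne v$.

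1. The source has an arc of length $c_{0u}$ to every node $(1,u,u,P,a(u),g)$.
2. If $c_{uw}\le\rho d_u$, there is an arc of length $c_{vw}$ from $(j,v,u,P,y,g)$ to $(j+1,w,u,P,y+a(w),g)$.
3. Consider nodes $(j,v,u,P,z,g)$ and $(j+1,w,w,P',a'(w),g')$, where $P'=(A',a',z')$, and let
$$G=I(X_P,s_u)M(\min\{s_u,s_{vw}\})g'.$$
They are joined by an arc if rounding $G-G(C)$ down to multiples of $\delta s_u$ gives $g$. Its length is $c_{vw}+G(C)+2\delta s_u$.
4. Arcs into the sink are defined as in 3, with $w=0$ and $g'=0$.

By Lemma 1(i), $G\in\mathcal F(s_u)$, so the rounded function lies in $\mathcal G_u$. If $s_u=0$, it is the zero function. The graph can be built within the stated time.

A source-sink path represents a route $r$ and determines a blocking into narrow blocks $B_1,\dots,B_b$, each matching its profile. Let $g_k$ and $G_k$ be the functions of block $k$, and let $g_{b+1}=0$. Let $\hat g_k$ be the result of applying the operators of blocks $k,\dots,b$ in (2) to the zero function. We claim that

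$$
\Big\|\hat g_k-g_k-\sum_{l\ge k}G_l(C)\Big\|\le2\delta\sum_{l\ge k}\sigma_l. \tag{3}
$$

This is trivial for $k=b+1$. For the inductive step, start from $\hat g_k=I(D(B_k),\sigma_k)M(t_k)\hat g_{k+1}$ and make three replacements.

- Replace $\hat g_{k+1}$ by $g_{k+1}+\sum_{l>k}G_l(C)$. The error is at most $2\delta\sum_{l>k}\sigma_l$, since the operators do not increase distances.
- Replace $D(B_k)$ by $X_P$. The error is at most $\delta\sigma_k$, by Lemmas 1(ii) and 3(ii).
- Replace $G_k$ by $g_k+G_k(C)$. The error is at most $\delta\sigma_k$.

This proves (3). Evaluating it at $k=1$ and $q=C$ shows that the length of the path lies between

$$
c(r)+\hat Q\qquad\text{and}\qquad c(r)+\hat Q+4\delta\sum_k\sigma_k .
$$

By Lemma 2(i), the length is at least $T(r)/(1+\rho)$.

Conversely, give a route $r$ the blocking of Lemma 2(ii). Choose a matching profile for each block, and define $g_b,\dots,g_1$ in this order by the rounding rule. This yields a path representing $r$, of length at most

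$$
\frac{T(r)}{1-2\rho}+16\rho T(r)\le(1+20\rho)T(r).
$$

Divide all arc lengths by $1+20\rho$. Since $(1+\rho)^{-1}(1+20\rho)^{-1}\ge1-21\rho\ge1-\varepsilon$, both claims follow. □

### 4.2 Pricing, cuts and dynamic programming

Let $\mathcal R$ be the set of routes that satisfy any chosen combination of the following: ECC, absence of 2-cycles, and the *ng*-route conditions of Baldacci et al. (2011) with neighborhoods of bounded size. For prices $\pi$ on arcs or edges, $\pi(r)$ is the total price along $r$. Let $\chi^r_e$ be the number of times $r$ uses the undirected edge $e$. The set-partitioning relaxation assigns to an edge flow $x$ the value

$$
\bar T(x)=\min\Big\{\sum_{r\in\mathcal R}y_rT(r):\ \sum_{r\in\mathcal R}y_r\chi^r=x,\ y\ge0\Big\},
$$

which is infinite if there is no such $y$. As usual, $\theta$ is the variable for the recourse costs in the integer L-shaped method.

**Corollary 1.** *Fix $0<\varepsilon<1$ and consider preventive recourse. Below, polynomial means polynomial in $N$ and in the size of any additional input.*

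*(i) For arbitrary rational arc prices $\pi$, one can find in polynomial time a route $r\in\mathcal R$ with*
$$(1-\varepsilon)T(r)-\pi(r)\le\min_{r'\in\mathcal R}\{T(r')-\pi(r')\}.$$

*(ii) There is a family of inequalities $c^\top x+\theta\ge\pi^\top x$, valid for all solutions with routes in $\mathcal R$, that can be separated exactly in polynomial time and implies $c^\top x+\theta\ge(1-\varepsilon)\bar T(x)$ for all $x\ge0$.*

*(iii) With or without ECC and FRC, a solution of costs at most $1+\varepsilon$ times the optimum can be found in time $2^nN^{\operatorname{poly}(1/\varepsilon)}$, if the instance is feasible.*

*Proof.* Add the expected load, the previous customer and the *ng*-memory to the nodes, as needed. This multiplies the size by a polynomial, and the represented routes are then exactly those of $\mathcal R$. Part (i) is a shortest path problem in this acyclic graph, with the prices subtracted from the lengths.

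For (ii), take all edge prices $\pi$ such that no source-sink path has a price exceeding its length. By Theorem 1(ii), $\pi(r)\le T(r)$ for all $r\in\mathcal R$. Summing over the routes of a solution proves validity. With node potentials, these prices are described by a linear system of polynomial size, so we can maximize $\pi^\top x$ over them. The dual problem asks for a nonnegative combination of source-sink paths with edge flow $x$ and minimum length. By Theorem 1(i), its value is at least $(1-\varepsilon)\bar T(x)$.

For (iii), use accuracy $\varepsilon/2$. Apply dynamic programming over the current node, the set of visited customers and the number of completed routes, restarting at the source whenever the sink is reached. This minimizes the total path length over all feasible solutions, and Theorem 1 gives the guarantee. □

By (ii), under any common constraints on $x$, the bound of the integer L-shaped method with these cuts is at least $1-\varepsilon$ times the set-partitioning bound for $\mathcal R$.

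## 5 Hardness of exact pricing

In the *acyclic pricing problem*, we are given an acyclic directed graph on the customers and two copies of the depot. We seek a depot-to-depot path $r$ that minimizes $T(r)$. This is the special case of pricing in which all other arcs have very negative prices, or have been removed by branching. All such routes are elementary, so the choice of route relaxation is irrelevant.

**Theorem 2.** *There is a constant $\beta$ such that it is NP-hard to solve the acyclic pricing problem within a factor $1+n^{-\beta}$, with $C$ and the travel costs polynomially bounded in $n$, in each of the following cases.*

*(i) All customers share one location, all paths satisfy ECC, $N$ is polynomial in $n$, and recourse is classical or preventive.*

*(ii) The customers occupy two locations, ECC is not imposed, and recourse is preventive. The demands are identically distributed, with any fixed distribution on the nonnegative integers that has finite variance and two consecutive values in its support.*

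Case (ii) covers Poisson and discrete triangular demands. Under classical recourse it is polynomially solvable, because the expected number of failures at a customer depends only on its position. Unless P = NP, the theorem rules out an exact version of Theorem 1, and also a construction time polynomial in $N$ and $1/\varepsilon$.

*Proof.* We reduce from the maximum cut problem in a simple graph with vertices $1,\dots,h$, none of them isolated. Vertex $i$ has two *literals*, $(i,0)$ and $(i,1)$. Each edge $\{i,j\}$ with $i<j$ gives two *channels*, namely the ordered pairs $((i,0),(j,1))$ and $((i,1),(j,0))$. Number the channels $1,\dots,L$. Then $h\le L$, and we may assume that $L$ is large. Selecting one literal per vertex defines a cut. Its size is the number of channels of which both literals are selected.

For (i), create one customer per literal, all at one location at distance $1/2$ from the depot. The paths select one literal for each of $1,\dots,h$ in turn. Let $C=8L+1$ and $p=L^{-7}$. The demand of a literal is $0$ with probability $1-p$. Otherwise it is

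$$
Y=4L+3e+\zeta(e),\qquad e\text{ uniform on }\{\pm1,\dots,\pm L\}.
$$

Here $\zeta(e)=1$ if $e>0$ and the literal is the first of channel $e$, or if $e<0$ and it is the second of channel $-e$. Otherwise $\zeta(e)=0$. Note that $Y\le C$, so every path satisfies ECC.

For two literals, $Y+Y'>C$ holds exactly when $e+e'>0$, or when $e+e'=0$ and the literals form channel $|e|$. Let $p_0=\mathbb P(e+e'>0)$. All return trips between and at customers cost $1$, so in both recourse models

$$
T(r)=1+\mathbb E\Gamma(D(r)-C)=1+p^2(1-p)^{h-2}\left[\binom h2p_0+\frac{\operatorname{cut}(r)}{4L^2}\right]+O(L^4p^3).
$$

The last term accounts for three or more nonzero demands, and is $O(p^2/L^3)$. Hence a route within a factor $1+L^{-17}$ of the optimum gives a maximum cut. Multiplying the demands and the capacity by $2L^8$ makes the means integer.

Part (ii) is proved in Appendix C. □

## 6 Fixed number of routes and expected capacity constraints

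In this section, the vertices are points in the plane and the travel costs are Euclidean distances, computed to sufficient precision. Section 6.1 gives an approximation scheme when both modeling choices are made. Section 6.2 shows that neither suffices alone.

### 6.1 Approximation scheme

We use the following extension of the algorithm of Arora (1998), which is proved in Appendix B. Let $\Delta=\max_vd_v$, which we may assume to be positive.

**Lemma 4.** *Fix $K$, $k$ and $0<\rho<1$. We are given at most $K$ profiles, with at most $k$ coordinates and entries polynomial in $N$, and a first and last customer for each. Consider partitions of $V'$ into paths, one per profile, that have these ends and match these profiles. If the shortest such partition has length $\ell$, then one of length at most $(1+\rho)\ell+\rho\Delta$ can be found in time polynomial in $N$.*

**Theorem 3.** *Fix $m$, $\lambda\ge1$ and $\varepsilon>0$. Consider feasible Euclidean instances of the VRPSD or the FR-VRPSD with $m$ routes and $\mu(V')\le\lambda C$, under classical or preventive recourse. A feasible solution of costs at most $1+\varepsilon$ times the optimum can be found in time polynomial in $N$.*

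For the VRPSD, the condition on $\mu(V')$ holds automatically with $\lambda=m$. Pseudo-polynomial time is necessary unless P = NP, since feasibility for $m=2$ contains the partition problem.

*Proof.* Let $x^*$ be an optimal solution, with costs $z^*$ and length $\ell$, so that $2\Delta\le\ell\le z^*$. Let $\rho\le1/4$ be small and let $K=m+\lceil2\lambda/\rho^4\rceil$.

A *skeleton* lists a sequence of blocks for each of the $m$ routes, with at most $K$ blocks in total. For each block it gives the first customer, the last customer and a profile. If ECC is imposed, we append $\mu_v$ as a coordinate of every profile. The algorithm tries all skeletons of the two kinds below, of which there are polynomially many. For each, it applies Lemma 4, joins the paths into routes and evaluates them by (1). It returns the best feasible solution.

For a skeleton of $x^*$, the resulting solution $x$ is feasible and has length at most $(1+\rho)\ell+\rho\Delta$. It remains to choose the skeleton so that the recourse costs $Q(x)$ are small.

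**Case I: $\ell>\lambda\Delta/\rho$.** By (F2), every solution has recourse costs at most $2\lambda\Delta\le2\rho z^*$. It suffices to make each route one block, with a profile that counts its customers.

**Case II: $\ell\le\lambda\Delta/\rho$.** Call a customer *near* if $d_v\le\rho^2\Delta$, and *far* if $d_v>\rho\Delta$. Scan each route of $x^*$. If the next anchor is not near, take the longest narrow block that starts there. If it is near, take a *low* block, which ends at the last near customer before the route reaches a far customer or ends.

Each narrow block accounts for a length of at least $\rho^3\Delta$, measured from its anchor to the vertex following the block. Between two low blocks, the route visits a far customer and so travels at least $2(\rho-\rho^2)\Delta\ge\rho\Delta$. Hence there are at most $m+\ell/(\rho\Delta)$ low blocks, and at most $K$ blocks in total.

Give each block a matching profile from Lemma 3, with $\delta=\rho/K^2$. For a low block, remove the far customers from $A$. For a narrow block with anchor $u$, remove the customers further than $\rho d_u$ from $u$. Assign $\sigma=0$ to low blocks, and let $\hat Q$ be the sum of (2) over the routes, omitting the operators $M$ for classical recourse. As in Lemma 2(i),

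$$
(1-2\rho)\hat Q(x^*)\le Q(x^*). \tag{4}
$$

Next, execute on $x$ a policy that attains $\hat Q(x)$ without preventive trips inside blocks. A trip in a narrow block, or on its leaving edge, costs at most $1+\rho$ times its modified cost. By (F2), corrective trips in low blocks cost at most $2\rho\Delta\lambda$ in expectation. A preventive trip on leaving a low block costs at most $2\rho^2\Delta$, because the last customer is near. Therefore

$$
Q(x)\le(1+\rho)\hat Q(x)+2\rho\Delta\lambda+2\rho^2\Delta m+2\rho\ell\le(1+\rho)\hat Q(x)+\rho(\lambda+m+2)z^*. \tag{5}
$$

Finally, $x$ and $x^*$ have the same values $\sigma_k$ and $t_k$, and corresponding blocks match the same profile. Under preventive recourse, Lemma 1(ii) gives $|\hat Q(x)-\hat Q(x^*)|\le2\Delta K\delta$. Under classical recourse, a route contributes $\sum_k\sigma_k(F_k-F_{k-1})$, where

$$
F_k=\big(I(D(B_1),1)\cdots I(D(B_k),1)\,0\big)(C).
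$$

By Lemma 1, the values of $F_k$ for $x$ and $x^*$ differ by at most $K\delta$. In both models, $|\hat Q(x)-\hat Q(x^*)|\le4\Delta K^2\delta=4\rho\Delta$.

Together with (4) and (5), this shows that $x$ costs at most $(1+O((\lambda+m)\rho))z^*$. Choosing $\rho$ small enough completes the proof. □

### 6.2 Hardness of approximation

**Theorem 4.** *There is a constant $\varepsilon_0>0$ such that the following problems are NP-hard to approximate within a factor $1+\varepsilon_0$, even in the Euclidean plane with $N$ polynomial in $n$:*

*(i) the Basic-VRPSD, with or without ECC, under either recourse model;*

*(ii) the VRPSD with $m$ part of the input, under either recourse model;*

*(iii) the FR-VRPSD with one route, under preventive recourse.*

*Proof.* We use three-dimensional matching with three ground sets of size $b$ and $m=O(b)$ triples, in which every element occurs in a triple. For some constant $\gamma>0$, it is NP-hard to distinguish instances with a perfect matching from instances in which every matching has at most $(1-\gamma)b$ triples (Petrank, 1994).

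**Items.** We create $m$ items in each of four classes, as in the reduction to 4-partition of Garey and Johnson (1979). Each item $v$ has a number $\alpha_v$ with $|\alpha_v|\le3b^3$. Index every ground set by $0,\dots,b-1$. Element $i$ of ground set $l\in\{1,2,3\}$ gives one item of class $l$ per occurrence, with number $ib^{l-1}$. One of these items is *marked*. We add $b^3$ to its number if $l\le2$, and $-2b^3$ if $l=3$. A triple $(i_1,i_2,i_3)$ gives an item of class 4 with number $-(i_1+i_2b+i_3b^2)$.

Call a set of items *good* if it has one item of each class and its numbers sum to zero. This happens exactly when the three elements are those of the triple, and all or none of their items are marked. A perfect matching therefore gives a partition into $m$ good sets. Conversely, disjoint good sets with marked items form a matching. So in a no-instance they miss at least $\gamma b$ marked items of class 1, and there are at most $m-\gamma b$ disjoint good sets.

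**Demands.** Let

$$
(n_1,\dots,n_4)=(1001,1005,1025,1125),\qquad(h_1,\dots,h_4)=(1,2,4,-7),
$$

and let $p=1/4156$, $E=4156\,b^3$ and $C=4156\cdot200E$. An item $v$ of class $l$ has demand

$$
D_v=200En_l+\xi_v(h_lE+\alpha_v)-15E\zeta_v .
$$

Here $\xi_v$ is a uniform random sign. In class 4, $\zeta_v$ is $0$ with probability $p$ and $1$ otherwise. In the other classes, $\zeta_v=0$. All these variables are independent.

For a set $S$ of items, let $y(S)$ be the sum of its values $n_l$, divided by $4156$. If $y(S)=1$, then $S$ has four items. Since $n_l=1000+5^{l-1}$, uniqueness of base-5 expansions shows that they are of different classes. Such a set has mean demand below $C$, and demand below $2C$. Its demand can exceed $C$ only if all $\zeta_v$ are $0$.

In that event, the 14 sign patterns that are not constant have $\sum\xi_vh_l\ne0$, and exactly 7 of them exceed $C$. Of the two constant patterns, none exceeds $C$ if $S$ is good, and one does otherwise. So the failure probability is $7p/16$ for a good set, and $p/2$ otherwise.

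We claim that every set $S$ of items satisfies

$$
1+2\,\mathbb E\Gamma(D(S)-C)\ge(1+p)\,y(S)-\tfrac p8\,\mathbb 1\{S\text{ is good}\}. \tag{6}
$$

For $y=y(S)=1$, we have just shown equality. For $y<1$, we have $y\le1-p$, and the right-hand side is at most $1$. Now let $y\ge1+p$. Each demand is within $23E$ of $200En_l$, so $D(S)\ge(1-p/2)yC>C$. The left-hand side is then at least $\max\{3,(2-p)y-1\}\ge(1+p)y$.

**Locations.** Put the depot at $(0,0)$ and all items at $(1,0)$. With $K=m^2$, add customers of demand zero at $(i/K,j/K)$ for $1\le i<K$ and $1\le j\le2m$.

**Yes-instances.** Use $m$ routes. Each goes out along one row of the grid, serves a good set, and returns along another row. These routes satisfy ECC, and each has length at most $2+8m/K$. Under either recourse model, the total costs are at most

$$
(2+7p/8)m+8 .
$$

By (F4), the same bound holds for problem (iii).

**No-instances.** By (F4), it suffices to bound $T(r)$ from below for a single route $r$ through all customers, under preventive recourse. Each grid customer is at least $1/K$ from all other vertices, so $c(r)\ge2m-2$.

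Let $\ell_j$ be the length of $r$ between its $j$-th and $(j+1)$-th item, and let $t_j=\max\{0,2-\ell_j\}$. Then also $c(r)\ge2+\sum_j(2-t_j)$. A preventive trip between these two items costs at least $t_j$, since a walk between them through the depot has length at least $2$. Let $Q^*(t)$ be the optimal recourse costs of the sequence of items with corrective costs $2$ and preventive costs $t_j$. Averaging the two bounds on $c(r)$ gives

$$
T(r)\ge m-1+\Phi(t),\qquad\Phi(t)=1+\sum_j(1-t_j/2)+Q^*(t).
$$

By (F1), $\Phi$ is concave, so its minimum over $[0,2]^{4m-1}$ is attained with all $t_j\in\{0,2\}$. At such a point, the zeros split the items into consecutive groups. A group $S$ requires at least $\Gamma(D(S)-C)$ return trips, each of cost $2$. So $\Phi$ is at least the sum of the left-hand side of (6) over the groups. The values $y(S)$ sum to $m$, and at most $m-\gamma b$ groups are good. Hence

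$$
T(r)\ge(2+7p/8)m+p\gamma b/8-1 .
$$

Since $m=O(b)$, the two bounds differ by a constant factor for large $b$. □

## 7 Conclusion

For metric travel costs and independent demands with finite integer support, optimal preventive recourse can be replaced by a deterministic resource of pseudo-polynomial size, at any fixed relative accuracy. Unless P = NP, no exact replacement can be constructed in pseudo-polynomial time. In the plane, a constant number of routes and the expected capacity constraints together admit a pseudo-polynomial time approximation scheme. Under preventive recourse, neither does so alone unless P = NP.

Two questions remain open. Theorem 2 does not settle exact pricing under preventive recourse when Poisson demands and ECC are combined. Also, our state graph is far too large to use directly. For Poisson demands the profile of a block can simply be its total rate, so it would be interesting to test a coarse version of the graph as a source of completion bounds or cuts.

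## A Profiles

In this appendix, we prove Lemma 3. Let $d_K(X,Y)=\sup_t|\mathbb P(X\le t)-\mathbb P(Y\le t)|$, and let $d_W(X,Y)$ be the minimum of $\mathbb E|X-Y|$ over all couplings. Neither distance increases when an independent variable is added to both arguments. By Markov's inequality,

$$
\mathbb P(Y\le t)\le\mathbb P(X\le t+h)+d_W(X,Y)/h\qquad\text{for }h>0. \tag{7}
$$

We use three known results on a sum $X=\sum_iX_i$ of independent variables.

- **(P1)** There is an absolute constant $c_0$, which we take to be a positive integer, with the following property. If $m_i$ are medians of $X_i$, then $X$ lies in any given interval of length $\tau$ with probability at most $c_0\big(\sum_i\mathbb E\min\{(X_i-m_i)^2/\tau^2,1\}\big)^{-1/2}$. Esseen (1968) proves this with the symmetrization $\tilde X_i$ in place of $X_i-m_i$. Our form follows from $\mathbb P(|X_i-m_i|\ge x)\le2\mathbb P(|\tilde X_i|\ge x)$.
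- **(P2)** The distance $d_W$ from $X$ to the normal distribution with the same mean and variance is at most $\sum_i\mathbb E|X_i-\mathbb EX_i|^3/\operatorname{Var}X$ (Goldstein, 2010). In particular, it is at most $2\tau$ if all $|X_i|\le\tau$.
- **(P3)** In total variation, $X$ is within $\sum_i\mathbb P(X_i\ne0)^2$ of the compound Poisson distribution that has jumps of size $x\ne0$ at rate $\sum_i\mathbb P(X_i=x)$ (Le Cam, 1960).

*Proof of Lemma 3.* For each customer $v$, we list the profile with $A=\{v\}$ and $a(v)=z=1$. This covers $|S|=1$. For the other profiles, let $1/\kappa$ be a sufficiently large integer of order $\lambda^2/\delta^2$, and let

$$
\Lambda=1+c_0^2/\kappa^4,\qquad\eta=1/(50\Lambda^2).
$$

**Construction.** Let $m_v$ be an integer median of $D_v$, and let $Z_v=D_v-m_v$. For a scale $\tau\in\{\frac12,1,2,4,\dots\}$ with $\tau\le2n(R+1)$, let

$$
w_v=\mathbb E\min\{Z_v^2/\tau^2,1\}.
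$$

Call $v$ *light* if $w_v\le\eta$, and *heavy* otherwise. For light $v$, let $O_v=Z_v\mathbb 1\{|Z_v|>\tau\}$, and let $U_v$ have the law of $Z_v$ conditioned on $|Z_v|\le\tau$. Then

$$
\mathbb P(O_v\ne0)\le w_v\le\eta,\qquad\mathbb EU_v^2\le2\eta\tau^2. \tag{8}
$$

Choose a scale $\tau$, a set $H$ of at most $4\Lambda/\eta$ heavy customers, and a set $B\subseteq\{-R-1,\dots,R\}$ that contains both ends and has at most $8\Lambda/\kappa+2$ elements. Let $A$ consist of $H$ and all light customers. We record the following nonnegative quantities for $v\in A$:

- the numbers $w_v$ and $\mu_v$, and the indicator of $v=u$ for each $u\in H$;
- the numbers $m_v+\mathbb EU_v$, $\operatorname{Var}U_v$, and $\nu_v(b)=\mathbb P(O_v\ne0,\,O_v\le b)$ for each $b\in B$, all taken as zero if $v$ is heavy.

To obtain $a(v)$, multiply each quantity by $n/\kappa$ and round down. Given $z$, call $\kappa z_i/n$ the *target* of quantity $i$. For every matching multiset, the true total of the quantity is at least its target, and less than its target plus $\kappa$.

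We list all choices of $\tau$, $H$, $B$ and $z$, with each $z_i$ at most $n$ times the largest entry of $a$, that satisfy three conditions:

1. The target of $\mu$ is at most $\lambda C$.
2. The target of $w$ is at most $4\Lambda$, and it is at least $\Lambda-1$ if $\tau\ge1$.
3. For consecutive $b<b'$ in $B$ with $b'>b+1$, the targets of $\nu(b)$ and $\nu(b')$ differ by at most $2\kappa$.

The size of the list, the number of coordinates and the entries are as claimed.

**Proof of (i).** Let $\mu(S)\le\lambda C$ and write $W(\tau)=\sum_{v\in S}w_v$. Take the smallest scale with $W(\tau)\le4\Lambda$. Since $W(\tau/2)\le4W(\tau)$, either $\tau=\frac12$ or $W(\tau)>\Lambda$. Let $H$ be the set of heavy customers in $S$.

The function $\nu(b)=\sum_{v\in S}\nu_v(b)$ is nondecreasing and at most $4\Lambda$. For each positive multiple of $\kappa$ that it reaches, put into $B$ the first integer $b$ at which it does so, and also $b-1$. Include both ends. Then $\nu$ increases by at most $\kappa$ across every gap of $B$ longer than one. So the profile with $z=\sum_{v\in S}a(v)$ is listed.

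**Proof of (ii).** Let $S$ and $S'$ match the same profile, and write $X=D(S)$ and $X'=D(S')$. Primes refer to $S'$. Both totals of $w$ are at most $5\Lambda$. We first show that $d_K(X,X')\le15\kappa$.

Take all $U_v$ and $O_v$ independent. Then $Z_v$ has the law of $U_v+O_v-U_v\mathbb 1\{O_v\ne0\}$. Let $Y$ be the total demand of the heavy customers, which has the same law for $S$ and $S'$. Let $G=\sum(m_v+U_v)$ and $O=\sum O_v$, with sums over the light customers of $S$. By (8),

$$
d_W(X,\,Y+G+O)\le5\Lambda\sqrt{2\eta}\,\tau=\tau, \tag{9}
$$

and likewise for $S'$.

We compare $O$ and $O'$. By condition 3, $|\nu(t)-\nu'(t)|\le3\kappa$ for every integer $t$. By (P3) and (8), each of $O$ and $O'$ is within $5\Lambda\eta$ of a compound Poisson distribution. The two total rates differ by less than $\kappa$. Add jumps of size zero to make both rates equal, say to $\Theta$. The laws of a single jump are then within $4\kappa/\Theta$ in $d_K$. The expected number of jumps is $\Theta$, so replacing the jumps one at a time shows that the compound Poisson distributions are within $4\kappa$. This is trivial if $\Theta=0$. Hence

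$$
d_K(O,O')\le4\kappa+10\Lambda\eta\le5\kappa. \tag{10}
$$

Suppose $\tau=\frac12$. Then all $U_v$ vanish, so $X$ has the law of $Y+G+O$, and likewise for $X'$. Moreover, $G$ and $G'$ are integers that differ by less than $\kappa$, so they are equal. Now (10) gives $d_K(X,X')\le5\kappa$.

Suppose $\tau\ge1$. The means of $G$ and $G'$ differ by at most $\kappa$, and their standard deviations by at most $\sqrt\kappa$. By (P2), $d_W(G,G')\le4\tau+\kappa+\sqrt\kappa\le6\tau$. With $h=\tau/\kappa$, we obtain from (7), (9) and (10) that

$$
\begin{aligned}
\mathbb P(X'\le t)&\le\mathbb P(Y+G'+O'\le t+h)+\kappa\\
&\le\mathbb P(Y+G'+O\le t+h)+6\kappa\\
&\le\mathbb P(X\le t+2h)+13\kappa\\
&\le\mathbb P(X\le t)+15\kappa .
\end{aligned}
$$

For the last step, cover $(t,t+2h]$ by $2/\kappa$ intervals of length $\tau$. By (P1) and condition 2, each has probability at most $\kappa^2$. By symmetry, $d_K(X,X')\le15\kappa$.

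It remains to pass from $d_K$ to $\operatorname{dist}$. Fix $q\in\{0,\dots,C\}$, and let $J=\lceil\kappa^{-1/2}\rceil$ and $y=q+JC$. Then

$$
\mathbb E\Gamma(X-q)=\sum_{j=0}^{J-1}\mathbb P(X>q+jC)+\mathbb E\Gamma(X-y).
$$

The last term is within $\mathbb P(X>y)\le2\lambda/J$ of

$$
\frac1C\,\mathbb E\max\{X-y,0\}=\frac1C\Big(\mathbb EX-\sum_{x=0}^{y-1}\mathbb P(X>x)\Big).
$$

The same holds for $X'$, and $|\mathbb EX-\mathbb EX'|\le\kappa$. Therefore

$$
\operatorname{dist}(X,X')\le15\kappa(2J+1)+\kappa+4\lambda/J=O(\lambda\sqrt\kappa),
$$

which is at most $\delta$ by the choice of $\kappa$. □

## B Paths with prescribed profiles

*Proof of Lemma 4.* A path whose two ends coincide is a single customer, and is checked and removed beforehand. Move every customer to the nearest point of a grid with mesh $\rho\Delta/(10n)$. This changes the length of any partition into paths by at most $\rho\Delta/5$. The customers now lie in a square whose side is $O(n/\rho)$ grid units.

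Take a randomly shifted quadtree with $O(\log(n/\rho)/\rho)$ equally spaced portals on each side of each square. We use the structure theorem of Arora (1998) in the form given by its proof. Any walk through grid points can be replaced by a walk with the same ends, through the same points, that crosses each side of each square $O(1/\rho)$ times and only at portals. Its expected length is at most $1+\rho$ times the original length. Arora states the theorem for an optimal tour. His bound on the expected increase does not use optimality, and his patching step preserves connectivity and the parity of all degrees, so it also applies to open walks.

Apply this to each path of the shortest partition separately. By linearity of expectation, some shift increases the total length by a factor of at most $1+\rho$. We try all $O((n/\rho)^2)$ shifts.

For a fixed shift, we use dynamic programming over the quadtree. For every walk, an entry for a square specifies:

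- its crossings of the boundary of the square;
- how these crossings, and those of its two ends that lie in the square, are paired by subwalks inside the square;
- the sum of the vectors $a(v)$ over the customers in the square that are assigned to the walk.

The value of the entry is the minimum total length inside the square. There are $(\log (n/\rho)/\rho)^{O(K/\rho)}N^{O(Kk)}$ entries per square.

A leaf contains at most one grid point. Its customers are distributed over the walks that pass through this point by a knapsack recursion over the sums, respecting the sets $A$ and the prescribed ends. For any other square, we try all combinations of entries of its four children. The crossings must agree, the pairings must combine to the required pairing without closing a cycle, and the sums must add up. This takes polynomial time.

At the root, we require each walk to join its two ends and to have sum $z$. Finally, shortcut each walk to the customers assigned to it, and move the customers back. The total length is at most $(1+\rho)(\ell+\rho\Delta/5)+\rho\Delta/5\le(1+\rho)\ell+\rho\Delta$. □

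## C Pricing with identically distributed demands

In this appendix, we prove Theorem 2(ii), using the literals and channels of Section 5. The idea is that a preventive trip resets the load modulo $C$, which makes one particular later preventive trip more profitable.

*Proof of Theorem 2(ii).* Let $\mu>0$ be the mean demand. Constants in $O(\cdot)$ may depend on the distribution. Let

$$
\omega=L^{16},\qquad t=2L^{24},\qquad G=8Lt,\qquad C=LG .
$$

The two locations are at distance $t$ from each other and $C/2$ from the depot. An edge between the two locations is a *switch*. A preventive trip on a switch costs $C-t$. Every other return trip at or between customers costs $C$.

**The acyclic graph.** Each channel has two *slots*, one for each of its literals. Order the $2L$ slots by the vertex of their literal, so that the first slot of a channel precedes the second. Choose positions $1\le p_1<\dots<p_{2L}=O(LC)$, at least $2$ apart, as follows. Modulo $C$, the number $\mu p_j$ is within $\mu$ of $eG$ if $j$ is the first slot of channel $e$, and within $\mu$ of $eG-t/2$ if it is the second. We call $eG$ and $eG-t/2$ the *nominal values* of these slots.

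Every route consists of an initial chain of $C^3$ customers, a middle part, and a final chain of $C^3$ customers. In the middle part, each vertex $i$ has two parallel chains of equal length, one per literal. They cover the positions $p_j$ and $p_j+1$ of all slots of $i$. The chain of a literal switches immediately after position $p_j$ exactly when $j$ is a slot of that literal. There are no other switches.

Both chains of $i$ contain $\deg(i)$ switches, so they can start at a common location and end at a common location. Thus all routes have the same number of customers, exactly $L$ switches, and the same length. The instance has size polynomial in $L$.

**The gain of a policy.** By the argument following (2), an optimal policy makes preventive trips only on switches. Consider such a policy. Let $q_1,q_2,\dots$ be the loads at its preventive trips, and let $q_{\rm end}$ be the final load. If it makes $k$ return trips in total, then $C(k+1)=D(r)+q_{\rm end}+\sum_iq_i$. Its realized recourse costs are therefore

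$$
D(r)+q_{\rm end}-C-\sum_i(t-q_i).
$$

We call the last sum the *gain*.

The support contains two consecutive integers, so every nontrivial Fourier coefficient of a demand modulo $C$ has modulus at most $1-\Omega(C^{-2})$. Hence, modulo $C$, the sum of $C^3$ demands is exponentially close to uniform in total variation. The probability that this sum is zero is also exponentially small. Up to an error $o(1)$ in the costs, we may therefore assume two things. The load $U$ at the start of the middle part is uniform on $\{0,\dots,C-1\}$, and $\mathbb Eq_{\rm end}=(C-1)/2$ for every policy. For a constant $T_0$ that does not depend on $r$,

$$
T(r)=T_0-\max_{\text{policies}}\mathbb E[\text{gain}]+o(1). \tag{11}
$$

**The optimal gain.** Let $S_j$ be the total demand of the first $p_j$ customers of the middle part. Write $U\equiv eG+y\pmod C$ with $e\in\{1,\dots,L\}$ and $-G/2\le y<G/2$. Call an outcome *typical* if every $S_j$ is within $\omega$ of its nominal value modulo $C$, and $y$ is further than $\omega$ from both $0$ and $-t/2$. By Kolmogorov's maximal inequality, an outcome is atypical with probability

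$$
O(LC/\omega^2+\omega/G)=O(L^{-5}).
$$

Modulo $C$, the load at slot $j$ is $U-S_j$ if there has been no preventive trip, and $S_i-S_j$ if the last one was at slot $i$. Consider a typical outcome. The first preventive trip outside channel $e$, if there is one, is made with load at least $G/2-t>Lt$. This makes the total gain negative.

Within channel $e$, up to errors of $2\omega$ and modulo $C$, the load is $y$ at the first slot. At the second slot it is $t/2$ after a trip at the first slot, and $y+t/2$ otherwise. A negative residue here means a load above $Lt$. So the best gain, even with hindsight, is within $3\omega$ of $\varphi_e(y)$, defined as the largest of $0$ and the following values that are available:

- $t-y$, if $y\ge0$ and the first slot is a switch;
- $t/2-y$, if $y\ge-t/2$ and the second slot is a switch;
- $3t/2-y$, if $y\ge0$ and both slots are switches.

The maximizing option depends only on $U$, which is observed before the middle part, so a policy can follow it. On atypical outcomes, this policy gains at least $-2C$, and no policy gains more than $Lt\le C$. Hence

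$$
\max_{\text{policies}}\mathbb E[\text{gain}]=\frac1C\sum_{e=1}^L\sum_y\varphi_e(y)+O(\omega+CL^{-5}).
$$

Up to $O(t)$, the inner sum is $0$, $t^2/2$ or $3t^2/2$ when zero, one or two slots of channel $e$ are switches. There are $L$ switches in total, and $\operatorname{cut}(r)$ channels have two. Since $t^2/(2C)=L^{22}/8$, equation (11) becomes

$$
T(r)=T_0-\frac{L^{22}}8\big(L+\operatorname{cut}(r)\big)+O(L^{21}).
$$

Finally, $T(r)$ is bounded by a polynomial in $L$, and $n\ge L$. For a suitable constant $\beta$ and large $L$, every route within a factor $1+n^{-\beta}$ of the optimum therefore gives a maximum cut. □
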